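# Robust Karush–Kuhn–Tucker Conditions for Nondifferentiable Complex Fractional Programming under an Image Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study local robust solutions of a nondifferentiable fractional program in $\mathbb C^n$ whose uncertain data are jointly continuous and holomorphic in $(z,\bar z)$ on a common neighborhood. Karush–Kuhn–Tucker conditions with at most $2n+1$ scenarios are proved under a new qualification. It replaces the range of the derivative in the extended Mangasarian–Fromovitz condition by a complex subspace of a tangent cone to the image of the constraints. It also imposes a sign condition on the equalities and controls the parts of the data that are not pluriharmonic. The constraint cone may have empty interior, the constraint map need not be open, and Guignard's qualification may fail. Two converses are given. For a regular system composed with holomorphic maps that reach every direction, multipliers exist for all such maps and all compatible objectives exactly when no nonzero complex-linear functional is real and nonnegative on the linearized cone of the system. For cones with nonempty interior, the new qualification is necessary and sufficient for multipliers to exist in all compatible extensions of the problem by new variables.

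**Keywords** Robust necessary optimality conditions · Uncertain complex fractional programming · Degenerate constraints · Image cone

**Mathematics Subject Classification** 90C46 · 90C32 · 90C34 · 32B20

## 1 Introduction

Optimization over complex spaces goes back to Levinson [17]. Abrams and Ben-Israel [1] obtained Karush–Kuhn–Tucker (KKT) conditions for analytic data and polyhedral cones. Mond and Craven [18] allowed the square root of a Hermitian form in the objective, and Lai and Huang [16] treated minimax fractional problems with such terms.

Chen, Al-Homidan, Ansari, Li and Lv [7] introduced uncertainty in both the objective and the constraints; see [2] for a later duality theory. Their main results, Theorems 4.4–4.6, are KKT conditions for the worst-case counterpart. They assume a robust constraint qualification (RCQ) on the derivative of the constraints in each scenario. At points of nondifferentiability they also assume that a set $Z(\zeta_0)$ of linearized descent directions is empty. Example 2.1 below shows that, for uncertain constraints, RCQ does not ensure multipliers and one constraint scenario is not enough.

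The standard remedy is the extended Mangasarian–Fromovitz condition of semi-infinite programming [6,15]. Weaker qualifications are available [19], but they still guarantee multipliers for every smooth objective. For finitely many constraints, Guignard's condition is the weakest one of that kind [13]. Beyond it, one usually assumes calmness of the optimal value [9] or adds higher derivatives to the multiplier rule [3].

In this paper we use the complex structure to obtain the unmodified KKT conditions in situations where Guignard's condition fails. Theorem 4.1 proves them under an *image robust constraint qualification* (IRCQ). This qualification is implied by the extended Mangasarian–Fromovitz condition, and it allows degenerate equalities, infinitely many scenarios and nondifferentiable objectives. It depends on the objective through a gauge, and it gains nothing if the only gauges are comparable to $z-z_0$. Theorem 4.2 determines exactly which regular systems, including those with equalities, keep the multiplier rule under degenerate holomorphic substitutions. Theorem 4.3 shows that, for cones with nonempty interior, IRCQ is the weakest condition that is stable under adding variables.

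Several ingredients have classical sources. Regularity conditions in the image space are due to Giannessi and his school [12], and our families of discs are wings in the sense of Whitney [21]. Comparing Puiseux coefficients at roots of unity is familiar from the local theory of stable polynomials [5]. Automatic nondegeneracy of holomorphic maps also appears in Hopf lemmas for CR mappings [4]. The main new step is an analytic continuation inside the image cone, which handles the equality constraints.

Section 2 states the problem and the analytic tools. Section 3 gives a nonfractional reformulation and introduces the image cone. Section 4 contains the optimality conditions and their converses.

## 2 Preliminaries

We write $\langle z,y\rangle=y^Hz$. Let $S=\{\xi\in\mathbb C^p:\operatorname{Re}(K\xi)\ge0\}$, where $K$ has nonzero rows $K_1,\dots,K_q$, and let $S^*=\{\mu:\operatorname{Re}\langle\xi,\mu\rangle\ge0\ \forall\xi\in S\}$. Let $A,B$ be positive semidefinite Hermitian matrices. Let $U,V,W$ be nonempty compact subsets of finite-dimensional complex spaces. The uncertain problem of [7] is

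$$\min_{\zeta=(z,\bar z)}\ \frac{\operatorname{Re}[f(\zeta,\eta)+(z^HAz)^{1/2}]}{\operatorname{Re}[g(\zeta,\gamma)-(z^HBz)^{1/2}]}\quad\text{subject to}\quad -h(\zeta,\omega)\in S, \tag{UCFP}$$

where $z\in\mathbb C^n$ and $(\eta,\gamma,\omega)\in U\times V\times W$. Its robust counterpart (RCFP) minimizes the maximum of this ratio over $U\times V$ on the set

$$F=\{z:-h(\zeta,\omega)\in S\ \ \forall\omega\in W\}.$$

A local minimizer of (RCFP) is called a *local robust solution*.

Fix $z_0\in F$ and put $\zeta_0=(z_0,\bar z_0)$. Let $v^*$ be the worst-case ratio at $\zeta_0$, and let $Y(\zeta_0)$ be the set of pairs $(\eta,\gamma)$ attaining it. We assume throughout:

**(A)** For some neighborhood $\Omega$ of $\zeta_0$ in $\mathbb C^{2n}$, the maps $f,g,h$ are continuous on $\Omega\times U$, $\Omega\times V$, $\Omega\times W$ and holomorphic in the first argument. The denominator is positive at $\zeta_0$ for all $\gamma\in V$, and $v^*\ge0$.

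By Cauchy's formula, the derivatives in $\zeta$ are also jointly continuous. For a holomorphic function $u$ on $\Omega$, put $\mathcal Du=\overline{\nabla_zu(\zeta_0)}+\nabla_{\bar z}u(\zeta_0)$. The derivative of $\operatorname{Re}u(z,\bar z)$ at $z_0$ is then $d\mapsto\operatorname{Re}\langle d,\mathcal Du\rangle$.

**Definition 2.1** The *robust KKT conditions* hold at $z_0$ if there are integers $k\ge1$, $l\ge0$ with $k+l\le2n+1$, pairs $(\eta_i,\gamma_i)\in Y(\zeta_0)$, weights $\lambda_i>0$ with sum $1$, scenarios $\omega_j\in W$, multipliers $\mu_j\in S^*$ and vectors $u_1,u_2\in\mathbb C^n$ such that

$$\sum_{i=1}^k\lambda_i\big[\mathcal Df(\cdot,\eta_i)-v^*\mathcal Dg(\cdot,\gamma_i)\big]+Au_1+v^*Bu_2+\sum_{j=1}^l\mathcal D\big(\mu_j^Hh(\cdot,\omega_j)\big)=0, \tag{1}$$

$$\operatorname{Re}\langle h(\zeta_0,\omega_j),\mu_j\rangle=0\quad(j=1,\dots,l), \tag{2}$$

$$\begin{aligned}u_1^HAu_1&\le1,&\operatorname{Re}(z_0^HAu_1)&=(z_0^HAz_0)^{1/2},\\ u_2^HBu_2&\le1,&\operatorname{Re}(z_0^HBu_2)&=(z_0^HBz_0)^{1/2}.\end{aligned} \tag{3}$$

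By RCQ we mean the condition used in the proofs of [7]: $\mathcal D(\mu^Hh(\cdot,\omega))\ne0$ for all $\mu\in S^*\setminus\{0\}$ and $\omega\in W$. (Read literally, Definition 4.1 of [7] asks a real linear form on $\mathbb C^n$ to have trivial kernel.)

**Example 2.1** (a) Let $n=1$, $z_0=1$, $x=z-1$, $A=B=1$, $S=\{\operatorname{Re}\xi\ge0\}$ and

$$f=3-(3+i)x,\qquad g=5,\qquad h=\omega x+x\bar x,\qquad|\omega|=1.$$

Feasibility gives $|x|\le1$, so numerator and denominator are positive. We have $v^*=1$, and RCQ holds. Since $|z|\ge1+\operatorname{Re}x$, the numerator minus the denominator is at least $-\operatorname{Re}((1+i)x)$. Hence $z_0$ is a robust solution both for $W=\{1,i\}$ and for $W=\{1,-1\}$.

Conditions (1) and (3) give $\sum_j\mu_j\bar\omega_j=1-i$ with $\mu_j\ge0$. For the first set $W$ both scenarios are needed, and for the second there are no multipliers. Thus Theorems 4.4 and 4.5 of [7] do not hold under RCQ alone.

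(b) The common neighborhood in (A) is needed. Let $x=\operatorname{Re}z$, $U=[0,1]$, $g=1$, $A=B=0$ and $f=2+x+4\eta x^2/(x^2+\eta^2)$, with $f=2+x$ for $\eta=0$. Each $f(\cdot,\eta)$ is real analytic with slope $1$ at $0$. Yet the worst-case value $2+x+2|x|$ has an unconstrained local minimum there.

We now collect the tools from analytic geometry.

**Lemma 2.1** (Cartan; see [14, Sect. II.D]) *Let $\Phi_1,\dots,\Phi_M$ be holomorphic near $z_0$. There are arbitrarily small polydiscs $\Delta$ about $z_0$, each with a constant $C$, with the following property. Every bounded holomorphic function $u$ on $\Delta$ whose germ lies in the ideal $(\Phi_1,\dots,\Phi_M)$ equals $\sum\chi_i\Phi_i$, with $\chi_i$ holomorphic on $\Delta$ and $\sup|\chi_i|\le C\sup|u|$.*

Let $\Phi$ and $c$ be vector-valued holomorphic germs vanishing at $z_0$, with $\Phi$ taking values in $\mathbb C^M$. Denote by $T(\Phi,c)$ the set of limits of $\Phi(z_\nu)/\tau_\nu$, where

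$$z_\nu\to z_0,\qquad \tau_\nu\in\mathbb C\setminus\{0\},\qquad\tau_\nu\to0,\qquad c(z_\nu)=O(|\tau_\nu|). \tag{4}$$

This set is invariant under multiplication by complex scalars.

**Lemma 2.2** (a) *The set $Z=T((\Phi,c),0)$ is algebraic, and $T(\Phi,c)$ is its projection to $\mathbb C^M$.*

(b) *Let $O$ be a connected open subset of a finite-dimensional complex space, and let $e:O\to\mathbb C^M$ be holomorphic. If $e(v)\in T(\Phi,c)$ on a nonempty open subset of $O$, then this holds outside a proper analytic subset of $O$.*

*Proof* (a) The closure $X$ of $\{(z,\tau,w):\tau\ne0,\ (\Phi,c)(z)=\tau w\}$ is analytic, being the closure of a difference of analytic sets [8]. Hence $Z=\{w:(z_0,0,w)\in X\}$ is an analytic cone, and so it is algebraic. The second assertion follows by passing to subsequences in (4).

(b) By Chevalley's theorem, $T(\Phi,c)$ is constructible. By the identity theorem, the Zariski closure of $e(O)$ is irreducible, and the image of any nonempty open subset of $O$ is Zariski dense in it. So $T(\Phi,c)$ contains a nonempty Zariski open part of this closure. Taking its preimage under $e$ proves (b). □

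A real subspace $E$ of a complex space $\mathcal M$ is *generic* if $E+iE=\mathcal M$. In that case $E$ contains a complex basis of $\mathcal M$. Consequently, a proper analytic subset of a connected open set contains no nonempty open subset of $E$. We call this the *uniqueness property* of $E$.

We also use Pawłucki's theorem [20]. Let $Q$ be an open cube, and let $\theta$ be a bounded analytic map on $Q\times(0,s_0)$ with subanalytic graph. Then, for some integer $j\ge1$ and all $v_0$ outside a nowhere dense subset of $Q$, the map $(v,t)\mapsto\theta(v,t^j)$ extends analytically to a neighborhood of $(v_0,0)$.

**Lemma 2.3** *Let $E$ be generic in a finite-dimensional space $\mathcal M$, and let $O\subset\mathcal M$ be an open set meeting $E$. Let $e:O\to\mathbb C^M$ be holomorphic with $e(O\cap E)\subset T(\Phi,c)$. Then there are $v_0\in O\cap E$, an integer $m\ge1$ and a holomorphic map $y(t,v)$ near $(0,v_0)\in\mathbb C\times\mathcal M$ such that*

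$$y(0,v)=z_0,\qquad\Phi(y(t,v))=t^me(v)+O(t^{m+1}),\qquad c(y(t,v))=O(t^m).$$

*Proof* Choose a complex basis of $\mathcal M$ in $E$ whose real span meets $O$. Take a closed cube $Q\subset O$ in that real span. The closed sets

$$\{v\in Q:(e(v),w)\in Z\text{ for some }|w|\le R\},\qquad R\in\mathbb N,$$

cover $Q$. By Baire's theorem we may shrink $Q$ so that one $R$ serves for all $v\in Q$. For $v\in Q$ and small $s>0$, the system

$$|z-z_0|<s,\quad0<|\tau|<s,\quad|\Phi(z)-\tau e(v)|<s|\tau|,\quad|c(z)|<(R+1)|\tau| \tag{5}$$

therefore has a solution $(z,\tau)$.

Definable choice and analytic cell decomposition [11] give a subanalytic solution $(z,\tau)(v,s)$ that is analytic on a smaller open cube times an interval $(0,s_0)$. Substitute $s=t^j$, apply Pawłucki's theorem, and complexify $(t,v)$. Write $\tau=t^m\tau_0(t,v)$ with $\tau_0(0,\cdot)\not\equiv0$. Then $m\ge1$ by (5). Choose a real point $v_0$ with $\tau_0(0,v_0)\ne0$.

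By (5), the functions $z-z_0$, $\Phi(z)-\tau e(v)$ and $c(z)$ are divisible by $t$, $t^{m+1}$ and $t^m$, respectively. This holds for real $v$, and hence for all $v$. Taking $t\tau_0^{1/m}$ as the new variable $t$ completes the proof. □

## 3 Nonfractional Reformulation and Image Cone of (RCFP)

Following Dinkelbach [10] and [7, Theorem 3.1], put

$$\varphi(z)=\max_{(\eta,\gamma)\in U\times V}\operatorname{Re}[f(\zeta,\eta)-v^*g(\zeta,\gamma)]+(z^HAz)^{1/2}+v^*(z^HBz)^{1/2}.$$

The denominators are positive near $z_0$. Hence $\varphi(z_0)=0$, and the maximizers at $z_0$ form $Y(\zeta_0)$. Moreover, $z_0$ is a local robust solution if and only if $\varphi\ge0$ on $F$ near $z_0$.

By the Schwarz inequality, $(z^HAz)^{1/2}$ is the maximum of $\operatorname{Re}(z^HAu)$ over the compact convex set $\{u\in\operatorname{range}A:u^HAu\le1\}$, and similarly for $B$. Thus $\varphi=\max_\sigma\varphi_\sigma$, where $\sigma=(\eta,\gamma,u_1,u_2)$ runs over a compact set and

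$$\varphi_\sigma(z)=\operatorname{Re}[f(\zeta,\eta)-v^*g(\zeta,\gamma)+z^HAu_1+v^*z^HBu_2].$$

A prime will denote the derivative at $z_0$. Put $\varphi'(d)=\max\{\varphi_\sigma'd:\varphi_\sigma(z_0)=0\}$. The function $\varphi$ is Lipschitz near $z_0$, and

$$\varphi(y+\tau d)\le\varphi(y)+\tau\varphi'(d)+o(\tau)\qquad(y\to z_0,\ \tau\downarrow0), \tag{6}$$

uniformly for bounded $d$. Indeed, if $\sigma$ is a maximizer at $y+\tau d$, then $\varphi(y+\tau d)-\varphi(y)\le\tau\varphi'_\sigma d+o(\tau)$. Every cluster point of such $\sigma$ is a maximizer at $z_0$.

For $\kappa=(j,\omega)\in\Sigma:=\{1,\dots,q\}\times W$, put $a_\kappa(z)=\operatorname{Re}K_jh(\zeta,\omega)$. Let $\Sigma_0$ consist of the indices $(j,\omega)$ for which $\operatorname{Re}K_j\xi=0$ on all of $S$, and put

$$\Sigma_1=\Sigma\setminus\Sigma_0,\qquad\Sigma_*=\{\kappa\in\Sigma_1:a_\kappa(z_0)=0\}.$$

These sets are compact, and $\Sigma_0=\emptyset$ exactly when $\operatorname{int}S\neq\emptyset$. The set $F$ is given by $a_\kappa=0$ on $\Sigma_0$ and $a_\kappa\le0$ on $\Sigma_1$.

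We say that $\kappa_1,\dots,\kappa_r\in\Sigma_0$ *represent the equalities* if deleting all other equalities does not change $F$ near $z_0$. The case $r=0$ is allowed. For such indices put

$$\operatorname{res}(d)=\max\big(\{0\}\cup\{|a'_{\kappa_i}d|:i\le r\}\cup\{a'_\kappa d:\kappa\in\Sigma_*\}\big).$$

The extended Mangasarian–Fromovitz condition reads:

**(MF)** For some representing indices, the forms $a'_{\kappa_i}$ are linearly independent, and some $d$ satisfies $a'_{\kappa_i}d=0$ for all $i$ and $a'_\kappa d<0$ for all $\kappa\in\Sigma_*$.

**Lemma 3.1** *Suppose there are $\varepsilon,C>0$ such that $\varphi'(d)\ge-C$ whenever $\operatorname{res}(d)\le\varepsilon$. Then the robust KKT conditions hold.*

*Proof* By positive homogeneity, $\varphi'+C\varepsilon^{-1}\operatorname{res}\ge0$. The left side is the support function of the compact convex set

$$\operatorname{conv}\{\varphi_\sigma':\varphi_\sigma(z_0)=0\}+C\varepsilon^{-1}\operatorname{conv}\big(\{0\}\cup\{\pm a'_{\kappa_i}\}\cup\{a'_\kappa:\kappa\in\Sigma_*\}\big).$$

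Hence this set contains $0$.

In a finite combination representing $0$, average the vectors $u_1$ and the vectors $u_2$. This gives (3); if $v^*=0$, replace $u_2$ by any vector satisfying (3). We have $K_j^H\in S^*$ for every row, and $-K_j^H\in S^*$ for the equality rows. So the constraint terms have the form required in (1) and (2). Finally, Carathéodory's theorem for cones, applied to $(-Au_1-v^*Bu_2,1)\in\mathbb R^{2n}\times\mathbb R$, leaves at most $2n+1$ terms. □

The *holomorphic part* of $a_\kappa$ at $z_0$ is

$$H_\kappa(z)=K_j[h((z,\bar z_0),\omega)-h(\zeta_0,\omega)]+\overline{K_j[h((z_0,\bar z),\omega)-h(\zeta_0,\omega)]}.$$

It is holomorphic in $z$. Uniformly in $\kappa$,

$$a_\kappa(z)=a_\kappa(z_0)+\operatorname{Re}H_\kappa(z)+O(|z-z_0|^2),$$

so $a'_\kappa=\operatorname{Re}H'_\kappa$. We regard $H(z)$ and $H'd$ as elements of the complex space $C(\Sigma)$ with the maximum norm, and put $\mathcal R=H'(\mathbb C^n)$.

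**Definition 3.1** A vector-valued holomorphic germ $c$ with $c(z_0)=0$ is a *gauge* if, near $z_0$,

$$\varphi(z)\le\operatorname{Re}f_0(z)+C|c(z)|,\qquad\max_\kappa|a_\kappa(z)-a_\kappa(z_0)-\operatorname{Re}H_\kappa(z)|=o(|c(z)|) \tag{7}$$

for some constant $C$ and some holomorphic germ $f_0$ with $f_0(z_0)=0$. The *image cone* $\mathcal T_c\subset C(\Sigma)$ is the set of limits of $H(z_\nu)/\tau_\nu$ along sequences satisfying (4).

We always have $\mathcal R\subset\mathcal T_c$. The map $c=z-z_0$ is always a gauge, and for it $\mathcal T_c=\mathcal R$. At the other extreme, $c=0$ is a gauge if $A=B=0$, the functions $f,g$ are certain, and $f,g,h$ do not depend on $\bar z$.

The ring of holomorphic germs is Noetherian. So finitely many functions $H_{\kappa^1},\dots,H_{\kappa^M}$ generate the ideal of all the $H_\kappa$. From now on we write

$$\Phi=(H_{\kappa^1},\dots,H_{\kappa^M}),\qquad\iota(e)=(e(\kappa^1),\dots,e(\kappa^M)).$$

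**Lemma 3.2** (a) *We have $\|H(z)\|=O(|\Phi(z)|)$. If $z_\nu\to z_0$ and $\Phi(z_\nu)/\tau_\nu$ converges, then $H(z_\nu)/\tau_\nu$ converges in $C(\Sigma)$.*

(b) *If $e\in\mathcal T_c$, then $\iota(e)\in T(\Phi,c)$. Moreover, for $z$ near $z_0$ and $\tau\in\mathbb C$,*

$$\|H(z)-\tau e\|\le C\big(|\Phi(z)-\tau\iota(e)|+|z-z_0||\Phi(z)|\big),$$

*with $C$ independent of $e,\tau,z$.*

*Proof* By Lemma 2.1, $H_\kappa=\sum_i\chi_{i\kappa}\Phi_i$ with coefficients uniformly bounded on one polydisc. Cauchy's estimates give

$$H_\kappa(z)=\sum_i\chi_{i\kappa}(z_0)\Phi_i(z)+O(|z-z_0||\Phi(z)|)$$

uniformly in $\kappa$. This proves (a). It also gives $e(\kappa)=\sum_i\chi_{i\kappa}(z_0)e(\kappa^i)$ for $e\in\mathcal T_c$, and (b) follows by subtraction. □

## 4 Robust Necessary Optimality Conditions of (UCFP)

We first introduce the qualification.

**Definition 4.1** The problem satisfies IRCQ at $z_0$ if there are a gauge $c$, indices $\kappa_1,\dots,\kappa_r$ representing the equalities, and a finite-dimensional complex subspace $\mathcal L$ with $\mathcal R\subset\mathcal L\subset\mathcal T_c$, such that:

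(i) the cone
$$\mathcal K=\{e\in\mathcal L:\operatorname{Re}e(\kappa_i)=0\ (i\le r),\ \operatorname{Re}e(\kappa)<0\ (\kappa\in\Sigma_*)\}$$
is nonempty;

(ii) for every nonzero $\alpha\in\mathbb R^r$ with $\sum_i\alpha_iH'_{\kappa_i}=0$, some $e\in\mathcal K$ satisfies $\sum_i\alpha_i\operatorname{Im}e(\kappa_i)>0$.

For $\mathcal L=\mathcal R$, condition (ii) says that no such $\alpha$ exists. So this choice gives exactly (MF).

**Theorem 4.1** *Let $z_0$ be a local robust solution of* (UCFP). *If* (A) *and* IRCQ *hold at $z_0$, then the robust KKT conditions* (1)–(3) *hold.*

*Proof* We divide the proof into five steps.

*Step 1: linear algebra.* Write $\mathcal L=\mathcal R\oplus\mathcal M$ with a complex subspace $\mathcal M$. Define

$$G:\mathbb C^n\times\mathcal M\to\mathbb R^r,\qquad G(d,v)=\big(\operatorname{Re}(H'd+v)(\kappa_i)\big)_{i\le r}.$$

This map is onto. Otherwise $\sum\alpha_i\operatorname{Re}e(\kappa_i)=0$ on $\mathcal L$ for some $\alpha\ne0$. Since $\mathcal L$ is complex, $\sum\alpha_ie(\kappa_i)=0$ on $\mathcal L$, which contradicts (ii). Fix a linear right inverse $\Gamma$ of $G$.

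The set $\widehat{\mathcal K}=\{(d,v):H'd+v\in\mathcal K\}$ is a nonempty open convex cone in $\ker G$. Let $\mathcal K_0$ and $E$ be the projections of $\widehat{\mathcal K}$ and $\ker G$ to $\mathcal M$. Then $\mathcal K_0$ is a nonempty open convex cone in $E$.

We claim that no nonzero complex-linear functional $\ell$ on $\mathcal M$ is real and nonnegative on $\mathcal K_0$. Suppose that $\ell$ is such a functional, and extend it by zero on $\mathcal R$. Then $\operatorname{Im}\ell$ vanishes on the real span of $\mathcal K$. Hence $\operatorname{Im}\ell(e)=\sum\alpha_i\operatorname{Re}e(\kappa_i)$ on $\mathcal L$ for some $\alpha\in\mathbb R^r$, and therefore

$$\ell(e)=\sqrt{-1}\,\sum\alpha_ie(\kappa_i).$$

Here $\alpha\ne0$, and $\sum\alpha_iH'_{\kappa_i}=0$ because $\ell$ vanishes on $\mathcal R$. On $\mathcal K$ we have $\ell(e)=-\sum\alpha_i\operatorname{Im}e(\kappa_i)$, so (ii) gives a negative value of $\ell$. This proves the claim.

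It follows that $E$ is generic in $\mathcal M$. Put $E^c=E\cap iE$. We also obtain

$$\mathcal K_0+E^c=E. \tag{8}$$

Indeed, otherwise some nonzero real functional on $E/E^c$ would be nonnegative on the image of $\mathcal K_0$. Since $E/E^c$ is a real form of $\mathcal M/E^c$, this functional would have a complex-linear extension, contrary to the claim.

*Step 2: wings and feasible points.* Call a holomorphic map $y(t,v)$ near $(0,v_0)$, with $v_0\in\mathcal K_0$, a *wing of exponent $m$* if

$$y(0,v)=z_0,\qquad H(y(t,v))=t^mv+O(t^{m+1}),\qquad c(y(t,v))=O(t^m). \tag{9}$$

Wings exist by Lemma 2.3, applied to the map $\iota$, and Lemma 3.2(b). For each wing fix a small open ball $\mathbb B\subset\mathcal M$ about $v_0$ such that $\mathbb B\cap E\subset\mathcal K_0$ and the estimates are uniform on $\mathbb B$.

Let $\rho^m=1$. By (7), (9) and the uniform continuity of the derivatives of the $a_\kappa$,

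$$a_\kappa\big(y(\rho s,v)+s^md\big)=a_\kappa(z_0)+s^m\operatorname{Re}(H'd+v)(\kappa)+o(s^m) \tag{10}$$

as $s\downarrow0$, uniformly for $\kappa\in\Sigma$, $v\in\mathbb B$ and bounded $d$.

We claim that for each $(d,v)\in\widehat{\mathcal K}$ with $v\in\mathbb B$ there are $(d_s,v_s)\to(d,v)$ such that

$$z_s:=y(\rho s,v_s)+s^md_s\in F\quad\text{for all small }s>0. \tag{11}$$

In (10), replace $(d,v)$ by $(d,v)+\Gamma x$, with $x$ in a small closed ball of $\mathbb R^r$. After division by $s^m$, the $r$ equalities become $x+\epsilon_s(x)=0$. Here $\epsilon_s$ is continuous and tends to zero uniformly. Brouwer's theorem gives solutions $x_s\to0$, and these define $(d_s,v_s)$.

On a neighborhood of $\Sigma_*$ in $\Sigma_1$, the function $\operatorname{Re}(H'd+v)$ is bounded above by a negative constant. On the rest of $\Sigma_1$, the same is true of $a_\kappa(z_0)$. So (10) also gives the inequalities, and (11) follows.

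*Step 3: a dichotomy.* Call a wing *good* if $f_0(y(t,v))=O(t^m)$. For a wing that is not good, write

$$f_0(y(t,v))=t^{m_0}b(v)+O(t^{m_0+1}),\qquad 1\le m_0<m,\quad b\not\equiv0.$$

Let $v\in\mathbb B\cap E$, and choose $d$ with $(d,v)\in\widehat{\mathcal K}$. Optimality, (11), the Lipschitz property of $\varphi$ and (7) give

$$0\le\varphi(z_s)\le s^{m_0}\operatorname{Re}\big(\rho^{m_0}b(v_s)\big)+O(s^{m_0+1}).$$

Thus $\operatorname{Re}(\rho^{m_0}b(v))\ge0$ for all $m$th roots of unity $\rho$. These numbers sum to zero, so they all vanish.

Taking $\rho=1$ shows that $b$ is purely imaginary on $\mathbb B\cap E$. By the uniqueness property, $b$ is nonzero somewhere on this set. Hence $e^{2\pi im_0/m}$ is real, which means that $m=2m_0$. With $\beta=b^2$, every wing that is not good therefore satisfies

$$f_0(y(t,v))^2=t^m\beta(v)+O(t^{m+1}),\qquad\beta\not\equiv0,\qquad\beta\le0\text{ on }\mathbb B\cap E. \tag{12}$$

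*Step 4: a good wing exists.* If $\mathcal M=\{0\}$, take $y\equiv z_0$. Otherwise, suppose that no wing is good, and take a wing with its function $\beta$.

For $v\in\mathbb B\cap E$ and $w\in E^c$, the holomorphic function $\lambda\mapsto\beta(v+\lambda w)$ is real near $0$. Hence $\partial_w\beta(v)=0$. By the uniqueness property, $\partial_w\beta=0$ on all of $\mathbb B$. Since $\mathbb B$ is convex, $\beta$ extends holomorphically to the convex open set $O=\mathbb B+E^c$, constantly along $E^c$. The extension is real and nonpositive on $O\cap E$.

Put $\widetilde T=T((\Phi,f_0^2),c)$. By (9) and (12), $(\iota(v),\beta(v))\in\widetilde T$ for $v\in\mathbb B$. By Lemma 2.2(b), this holds for all $v\in O$ outside a proper analytic subset. Since $-\widetilde T=\widetilde T$, we get

$$(\iota(v),-\beta(-v))\in\widetilde T\quad\text{and}\quad\beta(-v)\ne0 \tag{13}$$

for all $v\in-O$ outside a proper analytic subset.

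By (8), the cone $\mathcal K_0$ meets $-v_0+E^c\subset-O$. By the uniqueness property, (13) therefore holds on a ball centered at a point of $\mathcal K_0$. Shrink this ball so that its intersection with $E$ lies in $\mathcal K_0$. On it, apply Lemma 2.3 to the germ $(\Phi,f_0^2)$ and the map in (13). By Lemma 3.2(b) the result is a wing $\tilde y$, of some exponent $\tilde m$, and it satisfies

$$f_0(\tilde y(t,v))^2=-t^{\tilde m}\beta(-v)+O(t^{\tilde m+1}).$$

The coefficient $-\beta(-v)$ is strictly positive for $v\in E$. So $\tilde y$ is not good and does not satisfy (12). This contradicts Step 3.

*Step 5: multipliers.* Fix a good wing, and choose $d_0$ with $(d_0,v_0)\in\widehat{\mathcal K}$. By (7), $\varphi(y(s,v))\le C_1s^m$ for all $v\in\mathbb B$ and small $s>0$. Given $d\in\mathbb C^n$, put

$$(d_1,v_1)=(d_0,v_0)-\Gamma G(d,0).$$

Then $G(d+d_1,v_1)=0$, and $(d_1,v_1)-(d_0,v_0)=O(\operatorname{res}(d))$. Also, $\operatorname{Re}(H'd_0+v_0)$ is bounded above by a negative constant on $\Sigma_*$. Hence there is $\varepsilon>0$ such that $\operatorname{res}(d)\le\varepsilon$ implies

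$$(d+d_1,v_1)\in\widehat{\mathcal K},\qquad v_1\in\mathbb B,\qquad|d_1|\le|d_0|+1.$$

Apply (11) to this pair with $\rho=1$, and then use (6). We obtain

$$0\le\varphi(z_s)\le s^m\big(C_1+\varphi'(d)+\varphi'(d_1)+o(1)\big).$$

Thus $\varphi'$ is bounded below on $\{\operatorname{res}\le\varepsilon\}$, and Lemma 3.1 completes the proof. □

**Remark 4.1** Suppose that $W$ is a singleton, and let $D\subset\mathbb C^p$ be the range of the real derivative of $h$. Then RCQ says that $D+S=\mathbb C^p$, which is Robinson's condition and implies (MF) [6]. In this case the $\mu_j$ add up to one multiplier. Under (A), Theorem 4.1 therefore gives the multiplier rules of [7, Theorems 4.5 and 4.6] without assumptions on $Z(\zeta_0)$, $z_0^HAz_0$, $z_0^HBz_0$ or a base of $S^*$. The theorem is classical when $\mathcal L=\mathcal R$. Its new content is the case $\mathcal L\ne\mathcal R$.

We next apply the theorem to composite constraints and show that a sign condition is unavoidable. Call a holomorphic germ $\Theta:(\mathbb C^n,z_0)\to(\mathbb C^N,0)$ *directionally onto* if $T(\Theta,0)=\mathbb C^N$. Open maps have this property. So does every map whose lowest homogeneous part has rank $N$ at some point, since the closed set $T(\Theta,0)$ contains the range of that part. In both cases $\Theta'$ may be zero.

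Fix an *outer system*

$$-\hat h((\theta,\bar\theta),\omega)\in S\quad\forall\omega\in W,\qquad\theta\in\mathbb C^N.$$

Assume that $0$ is feasible, that $\hat h$ has the regularity in (A) at $0$, and that (MF) holds at $0$. Hats will denote the objects attached to this system. Its linearized cone is $\mathcal C=\{\theta:\widehat{\operatorname{res}}(\theta)=0\}$.

A problem (UCFP) satisfying (A) is *composite* if

$$h(\zeta,\omega)=\hat h\big((\Theta(z),\overline{\Theta(z)}),\omega\big),\qquad\varphi\le\operatorname{Re}f_0+C|\Theta| \tag{14}$$

near $z_0$, where $\Theta$ is directionally onto and $f_0$ is holomorphic with $f_0(z_0)=0$. For example, the inequality in (14) holds when both of the following are true:

- Each of $f,g$ is an arbitrary holomorphic function of $z$ plus an uncertain function of $(\Theta,\overline\Theta)$ with the regularity in (A).
- $|A(z-z_0)|+|B(z-z_0)|=O(|\Theta(z)|)$.

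**Theorem 4.2** *For an outer system as above, the following are equivalent.*

(a) *No nonzero complex-linear functional on $\mathbb C^N$ is real and nonnegative on $\mathcal C$.*

(b) *For every composite problem having $z_0$ as a local robust solution, the robust KKT conditions hold at $z_0$.*

*Proof* Let $\mathcal C^\circ$ be the set of directions satisfying the conditions in (MF) for the outer system. It is nonempty and dense in $\mathcal C$.

Assume (a). We have $H=\widehat H\circ\Theta$, and the remainder in (7) is $O(|\Theta|^2)$. So $c=\Theta$ is a gauge. Since $\Theta$ is directionally onto, $\mathcal L=\widehat H'(\mathbb C^N)$ satisfies $\mathcal R\subset\mathcal L\subset\mathcal T_c$. Moreover, $\mathcal K=\widehat H'(\mathcal C^\circ)\ne\emptyset$.

Let $\alpha\in\mathbb R^r$ be nonzero. The functional $\ell=\sqrt{-1}\sum\alpha_i\widehat H'_{\kappa_i}$ is nonzero by (MF). On $\mathcal C$ it equals $-\sum\alpha_i\operatorname{Im}\widehat H'_{\kappa_i}$, so it is real there. By (a), it is negative at some point of $\mathcal C$, and hence at some point of $\mathcal C^\circ$. Thus IRCQ holds, and Theorem 4.1 gives (b).

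Conversely, suppose that (a) fails. Choose linear coordinates in which $\theta_1\in\mathbb R_+$ on $\mathcal C$. By (MF), $\operatorname{dist}(\theta,\mathcal C)=O(\widehat{\operatorname{res}}(\theta))$: first correct the equalities by a linear right inverse, and then add a multiple of a fixed element of $\mathcal C^\circ$. At feasible points near $0$ we have $\widehat{\operatorname{res}}(\theta)=O(|\theta|^2)$. Hence there is $C\ge0$ such that

$$\operatorname{dist}(\theta_1,\mathbb R_+)\le C^2|\theta|^2$$

at these points.

Take $z_0=0$ and the open map $\Theta(z)=(z_1^2,z_2,\dots,z_N)$. Since $(\operatorname{Im}z_1)^2\le\operatorname{dist}(z_1^2,\mathbb R_+)$, we have $|\operatorname{Im}z_1|\le C|\Theta(z)|$ on $F$ near $0$. Let

$$f=1+iz_1+C\langle\Theta(z),\eta\rangle\quad(|\eta|\le1),\qquad g=1,\qquad A=B=0.$$

Then $\varphi=-\operatorname{Im}z_1+C|\Theta|$. So the problem is composite, and $0$ is a local robust solution. But $\partial\Theta/\partial z_1$ vanishes at $0$, so the first coordinate of (1) reads $-i=0$. Thus (b) fails. □

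**Remark 4.2** Condition (a) holds for real-valuedness constraints $\operatorname{Im}\theta_j=0$ and for phase constraints $|1+\theta_j|^2=1$. It fails for the constraint $\theta_1\in\mathbb R_+$. It also fails at the vertex of the cone of positive semidefinite Hermitian matrices, where the trace violates it. If the outer system is affine, one may take $C=0$ in the proof, so the counterexample then has an affine objective without uncertainty.

**Example 4.1** Let $z_0=0\in\mathbb C^3$ and $\Theta(z)=(z_1,\ z_2^5-z_1^2,\ z_2z_3)$. Consider the constraints

$$\operatorname{Re}\Theta_1=\operatorname{Re}\Theta_2=0,\qquad\operatorname{Re}\big((2+\omega)\Theta_3\big)\le0\quad\forall|\omega|\le1.$$

The cone $S$ has empty interior. The map $\Theta$ is not open, because it vanishes on the $z_3$-axis. It is directionally onto: for $\theta_2\ne0$ and

$$z=\big(t\theta_1,\ (t\theta_2)^{1/5},\ t\theta_3/(t\theta_2)^{1/5}\big),$$

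we have $z\to0$ and $\Theta(z)/t\to\theta$ as $t\downarrow0$.

The outer system satisfies (MF), and $\mathcal C$ is the product of $i\mathbb R\times i\mathbb R$ and a sector with interior points. So Theorem 4.2(a) holds. Multipliers therefore exist at $0$ for every objective satisfying (A) and (14) that has a local robust solution there. This includes uncertain objectives with the nondifferentiable term $(z^HAz)^{1/2}=|z_1|$.

On the other hand, $|\operatorname{Im}z_1|\le|z_2|^{5/2}$ on $F$. Hence the polynomial $1+\operatorname{Im}z_1+|z_2|^2$ has a local minimum on $F$ at $0$. It has no multipliers, because all constraint derivatives at $0$ are multiples of $d\mapsto\operatorname{Re}d_1$. Thus every qualification that guarantees multipliers for all smooth objectives, including Guignard's, fails here. The example also shows that the restriction on the objective in (7) cannot be dropped.

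We finally give an exact description of IRCQ when $\operatorname{int}S\ne\emptyset$. Put $\psi=\max_\kappa a_\kappa$, and assume that $\psi(z_0)=0$; otherwise the problem is locally unconstrained. Fix a gauge $c$.

An *extension* is a problem of type (UCFP) in variables $(z,w)$, with its own uncertainty sets and a cone with nonempty interior, that satisfies (A) at $(z_0,0)$ and whose functions $\tilde\psi,\tilde\varphi$ satisfy

$$\tilde\psi(z,0)=\psi(z),\qquad\tilde\varphi(z,0)\le\operatorname{Re}\tilde f_0(z)+C\big(\|H(z)\|+|c(z)|\big)$$

near $z_0$. Here $\tilde f_0$ is some holomorphic germ vanishing at $z_0$.

**Theorem 4.3** *Assume* (A), *$\operatorname{int}S\neq\emptyset$ and $\psi(z_0)=0$, and let $c$ be a gauge. The following are equivalent.*

(a) IRCQ *holds with the gauge $c$.*

(b) *There are $z_\nu\to z_0$ with $\psi(z_\nu)<0$ and $\|H(z_\nu)\|+|c(z_\nu)|=O(-\psi(z_\nu))$.*

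(c) *For every extension having $(z_0,0)$ as a local robust solution, the robust KKT conditions hold at that point.*

*Proof* (b)⇒(a). Put $\tau_\nu=-\psi(z_\nu)$. By Lemma 3.2(a), a subsequence of $H(z_\nu)/\tau_\nu$ converges to some $e\in\mathcal T_c$. By (7), $\operatorname{Re}e\le-1$ on $\Sigma_*$. The points $z_\nu+\tau_\nu d$ show that $e+H'd\in\mathcal T_c$ for every $d$. So IRCQ holds with $\mathcal L=\mathcal R+\mathbb Ce$ and $r=0$.

(a)⇒(c). Take $e\in\mathcal K$. Lemma 2.3 with $\mathcal M=\{0\}$, together with Lemma 3.2(b), gives a holomorphic curve $y(t)$ with

$$y(0)=z_0,\qquad H(y(t))=t^me+O(t^{m+1}),\qquad c(y(t))=O(t^m).$$

As in (10), there is $\delta>0$ such that $\psi(y(\rho s))\le-\delta s^m$ for $\rho^m=1$ and small $s>0$.

Consider an extension as in (c). Summing over the $m$th roots of unity gives $\sum_\rho\tilde f_0(y(\rho s))=O(s^m)$. So for each small $s$, one of the points $y_s=(y(\rho s),0)$ satisfies

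$$\tilde\varphi(y_s)\le C_1s^m,\qquad\tilde\psi(y_s)\le-\delta s^m.$$

Estimate (6) holds for both $\tilde\psi$ and $\tilde\varphi$. If $\tilde\psi'(d)\le\delta/2$, it shows that $y_s+s^md$ is feasible for small $s$, and then that $\tilde\varphi'(d)\ge-C_1$. Lemma 3.1 gives (c).

(c)⇒(b). Put $\varrho(z)=|(\Phi(z),c(z))|$. By Lemma 3.2(a), this is comparable to $\|H(z)\|+|c(z)|$. If (b) fails, then $\max(-\psi,0)=o(\varrho)$. So on a small closed ball $\mathbb D$ about $z_0$ there is a continuous function $\epsilon\ge0$ with

$$\epsilon(z_0)=0,\qquad-\psi\le\epsilon\varrho.$$

Introduce a variable $w\in\mathbb C$ and the robust constraints

$$a_\kappa(z)+\epsilon(\vartheta)\operatorname{Re}w+|w|^2-|z-\vartheta|^2\le0\qquad\forall\kappa\in\Sigma,\ \vartheta\in\mathbb D.$$

They are of the required type, with uncertainty set $W\times\mathbb D$ and cone $\{\xi\in\mathbb C^q:\operatorname{Re}\xi\ge0\}$. Take

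$$\tilde f=1-w+\langle(\Phi(z),c(z)),\eta\rangle\quad(|\eta|\le1),$$

with $\tilde g=1$ and no square-root terms. Then $\tilde\psi(z,0)=\psi(z)$ on $\mathbb D$ and $\tilde\varphi=\varrho(z)-\operatorname{Re}w$. So this problem is an extension.

At a feasible point with $z\in\mathbb D$, the choice $\vartheta=z$ gives

$$\epsilon(z)\operatorname{Re}w+|w|^2\le\epsilon(z)\varrho(z).$$

This forces $\operatorname{Re}w\le\varrho(z)$, so $(z_0,0)$ is a local robust solution. All constraints active there have $\vartheta=z_0$, so their derivatives in $w$ vanish. By (2), the $w$-coordinate of (1) reads $-1=0$. Thus (c) fails. □

**Remark 4.3** Condition (b) contains no derivatives of the constraints. It asks for strictly feasible points whose slack is comparable to the change in the data. IRCQ does not contain the Abadie-type qualifications. For instance, it fails for the two scenarios $\pm\operatorname{Re}z\le0$. By Theorem 4.3, such a system has an extension in which the multiplier rule fails.

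## 5 Conclusions

Under (A), the robust KKT conditions for (UCFP) follow from a qualification on the image cone of the constraints. It is weaker than the extended Mangasarian–Fromovitz condition, covers degenerate equalities, and can hold when Guignard's condition fails. For composite problems, the only obstruction is a nonzero complex-linear functional that is real and nonnegative on the outer linearized cone. For cones with nonempty interior, IRCQ is exactly the condition under which the multiplier rule survives all extensions.

We have not shown that IRCQ is necessary for general cones with empty interior. It would be interesting to decide whether the subspace $\mathcal L$ can be replaced there by a curved component of the image cone.
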